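# WHEN CONICAL CONSTRAINTS TRAP A LOGARITHMIC BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic barrier function is examined near the common apex of constraints which each exclude a convex circular cone. Such constraints can trap it: nondegenerate local minimizers converge to the apex although a linear objective decreases along a feasible ray from that point. For $q$ cones in $\mathbb{R}^n$ with a fixed semi-angle $\theta$ and independent uniformly random axes, the threshold for traps is shown to be $q^*=(n/e)\sin^{2-n}\theta$, in the following sense as $n\to\infty$. At any fixed fraction of $q^*$, with high probability the barrier function has no local minimizer for any linear objective or barrier parameter. At any fixed multiple above one, some linear objective is trapped. At any fixed multiple above two, a prescribed linear objective has exponentially many traps. For arbitrary cones, of which at most $p$ exclude any one point, traps are impossible when $n>24p$ and possible when $3\le n\le 3p+2$.

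*2020 Mathematics Subject Classification.* Primary: 90C51; Secondary: 65K05, 60D05.

*Key words and phrases.* Barrier function, derivative free, nonsmooth constraints, spurious local minimizers, random cones.

## 1. Introduction.

This paper determines when a certain type of nonsmooth constraint can halt a barrier method at a point which is not a solution. The underlying problem is

$$\min f(x)\quad\text{subject to}\quad c_i(x)\le 0,\qquad i=1,\dots,q. \tag{1}$$

A barrier method [5] follows local minimizers of

$$B(x,w)=f(x)+w\sum_{i=1}^q P(c_i(x))$$

over the strictly feasible set $\Omega$ as $w\downarrow0$. The standard choice $P(c)=-\log(-c)$ gives the function $B_{\log}$. Price's Nelder Mead barrier method [13] uses the modified logarithm $P(c)=-\log(-c/(r-c))$ with $r>0$.

The convergence theory in [13] needs the active constraints to be strictly differentiable at the limit point. That method is also tested on the cones problems of [14], where this condition fails. In those problems, randomly oriented cones of semi-angle $\pi/3$ are removed from the feasible region, and all have their apex at the solution. Price observes that the cones exclude little in high dimensions, but that a logarithmic barrier feels them even when they are never violated.

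This raises a question which the tests cannot answer, because there the apex is optimal by construction. If the apex is not a solution, can the cones hold a barrier method there, and how many cones does this take?

The answer for $q$ random cones of fixed semi-angle $\theta$ is Theorem 4.3. As $n\to\infty$, traps for linear objectives first appear at

$$q^*=\frac ne\,\sin^{2-n}\theta .$$

Just below this number the cones already exclude all but a fraction $e^{-\Theta(\sqrt n)}$ of the directions on average, yet with high probability they create no trap. Theorem 3.1 gives a worst case counterpart. If at most $p$ cones exclude any one point, then the dimension which rules out traps is of order $p$, however many cones there are.

In both trap free regimes the conclusion extends to the modified logarithm and to nonlinear problems. For an objective which is a maximum of a few $C^2$ functions, with a few other $C^2$ constraints satisfying a constraint qualification, local minimizers of $B$ can converge to the apex only if it is a Karush-Kuhn-Tucker (KKT) point of the problem with the cones deleted.

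Earlier results do not cover this setting. The derivative free barrier methods in [3, 4] are analyzed for smooth functions. Gould and Toint [7] show by a smooth example that barrier minimizers can converge to a non-minimizer. Lasserre [10] rules this out for convex objectives and convex feasible regions with nondegenerate smooth constraints.

The closest results on nonconvex regions are those of Koditschek and Rimon [9] and of Paternain, Koditschek and Ribeiro [12]. For disjoint smooth obstacles satisfying curvature conditions, they remove spurious minimizers of a barrier type potential by taking a parameter beyond a bound which depends on the geometry. No such tuning helps at an apex, since changing $w$ merely rescales the problem.

The feasible directions of random cones also form the solution set of the negative margin spherical perceptron [6], which is usually studied with $q$ proportional to $n$ and $\theta\to\pi/2$. The vertex counts used below are related to facet counts for random polytopes [2].

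Section 2 defines traps, gives a condition which excludes them, and derives the convergence result. Section 3 treats cones with bounded overlap, and Section 4 treats random cones. Section 5 concludes.

## 2. The Barrier Function near an Apex.

Throughout $n\ge3$, $d=n-1$, and $S$ is the unit sphere in $\mathbb{R}^n$. No formula for the cones is given in [13]. The form adopted herein is

$$c_i(x)=a_i^Tx-\kappa_i\|x\|,\qquad a_i\in S,\quad \kappa_i=\cos\theta_i,\quad 0<\theta_i<\pi/2. \tag{2}$$

This constraint excludes the open cone with axis $a_i$ and semi-angle $\theta_i$. Write $s_i=-c_i$ and $\phi=-\sum_i\log s_i$.

For $u\in S$, let $\tau_i=(a_i^Tu)u-a_i$, which lies in $u^\perp$ and has length at most one. Then

$$s_i(u+v)=s_i(u)+\tau_i^Tv+\kappa_i\left(\sqrt{1+\|v\|^2}-1\right)\qquad\forall v\in u^\perp. \tag{3}$$

For $u\in S\cap\Omega$ define

$$b_i=\frac{\tau_i}{s_i(u)},\qquad \gamma_i=\frac{\kappa_i}{s_i(u)},\qquad M=\sum_i b_ib_i^T,\qquad \Gamma=\sum_i\gamma_i,$$

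where $M$ is regarded as an operator on $u^\perp$. Differentiation gives $\nabla\phi(u)=-\sum_i(u+b_i)$, and

$$(\xi u+v)^T\,\nabla^2\phi(u)\,(\xi u+v)=\sum_i(\xi+b_i^Tv)^2-\Gamma\|v\|^2 \tag{4}$$

for $\xi\in\mathbb{R}$ and $v\in u^\perp$. Homogeneity extends these formulas to all of $\Omega$, since $\phi(\rho u)=\phi(u)-q\log\rho$.

### 2.1. Traps.

**Definition 2.1.** A *trap* is a vector $u\in S$ such that $u\in\Omega$, $-u\in\Omega$, and $\nabla^2\phi(u)$ is positive definite. It is a trap *for* $g$ if $g$ is a positive multiple of $-\nabla\phi(u)$.

Let $u$ be a trap, and take $f(x)=g^Tx$ with $g=-\nabla\phi(u)$. Then $wu$ is a nondegenerate local minimizer of $B_{\log}(\cdot,w)$ for every $w>0$. These minimizers converge to the apex. However $g^Tu=q$, so $f$ decreases without bound along the strictly feasible direction $-u$.

The modified logarithm behaves in the same way. For it,

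$$w^{-1}B(wy,w)=g^Ty+\phi(y)+\sum_i\log\big(r+ws_i(y)\big)-q\log w,$$

so the implicit function theorem gives nondegenerate local minimizers $wu+O(w^2)$. Every sufficiently small frame about one of these points is minimal in the sense of [13], whatever its directions.

### 2.2. Passable Cones.

**Definition 2.2.** The cones (2) are *$N$-passable* if there is a $\delta>0$ such that, at every $u\in S\cap\Omega$, at least $N$ eigenvalues of $M$ are at most $(1-\delta)\Gamma$.

By (4), if the cones are $1$-passable then $\phi$ has a direction of negative curvature at every point of $\Omega$. There is then no trap, and $B_{\log}$ has no local minimizer for any linear objective and any $w>0$.

Larger values of $N$ leave room for other ingredients, such as the nonsmooth objective, hyperspherical constraint and change of variables used in the cones test problems.

**Assumption 1.** Near a point $z^*$:

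(a) $f$ is the maximum of $J$ functions $f_j$, each of which is $C^2$;

(b) the constraints are $c_i(T(x))\le0$ for $i=1,\dots,q$, together with $L\ge0$ further $C^2$ constraints $\hat c_l(x)\le0$. Here $q\ge1$, each $c_i$ has the form (2), and $T$ is a $C^2$ diffeomorphism with $T(z^*)=0$; and

(c) no nontrivial non-negative combination of the gradients of those $\hat c_l$ which are active at $z^*$ is zero.

**Theorem 2.3.** *Let Assumption 1 hold, and let the cones be $(J+L)$-passable. Let $B$ use either the standard or the modified logarithm. Suppose $z_m$ is a local minimizer of $B(\cdot,w_m)$, where $z_m\to z^*$ and $w_m\downarrow0$. Then $z^*$ is a KKT point of*

$$\min f(x)\quad\text{subject to}\quad \hat c_l(x)\le0,\qquad l=1,\dots,L.$$

*Moreover $\|z_m-z^*\|/\sqrt{w_m}$ is bounded away from zero.*

*Proof.* The hypotheses and conclusions are invariant under $T$, so let $z^*=0$ and let $T$ be the identity. Drop the index $m$ and write $z=\rho u$ with $u\in S$. The letter $C$ denotes constants independent of $m$. Put $\zeta_i=wP'(c_i(z))$ and $\mu_l=wP'(\hat c_l(z))$.

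Both logarithms satisfy $0<P'(c)\le1/|c|$ and $0<P''(c)\le c^{-2}$, and $|c|P'(c)\to1$ as $c\uparrow0$.

Passability gives a subspace of $u^\perp$ of dimension $J+L$ on which $v^TMv\le(1-\delta)\Gamma\|v\|^2$. This subspace contains a unit vector $v$ which is orthogonal to every $\nabla\hat c_l(z)$ and to every $\nabla f_j(z)-\nabla f_1(z)$. Along $v$, for large $m$:

- the second difference $f(z+tv)+f(z-tv)-2f(z)$ is at most $Ct^2$ for small $t$;
- the second derivative of $wP(\hat c_l)$ is at most $C\mu_l$; and
- the second derivative of $w\sum_iP(c_i)$ is at most $w\rho^{-2}\big(v^TMv-(1-o(1))\Gamma\big)\le-\delta w\Gamma/(2\rho^2)$.

Since $z$ is a local minimizer, it follows that

$$w\Gamma\rho^{-2}\le C\Big(1+\sum_l\mu_l\Big). \tag{5}$$

Now $\zeta_i\le w\gamma_i/(\rho\kappa_i)$, so $\sum_i\zeta_i\le C\rho\,(1+\sum_l\mu_l)$. The first order condition at $z$ is

$$0\in\operatorname{conv}\{\nabla f_j(z):f_j(z)=f(z)\}+\sum_l\mu_l\nabla\hat c_l(z)+\sum_i\zeta_i\nabla c_i(z),$$

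where $\|\nabla c_i\|\le2$. Also $\mu_l\to0$ whenever $\hat c_l(z^*)<0$.

If $\sum_l\mu_l$ were unbounded, dividing by it and taking limits would contradict Assumption 1(c). Hence the $\mu_l$ are bounded and every $\zeta_i\to0$. A convergent subsequence of the $\mu_l$ yields the KKT conditions. Finally $\Gamma\ge\kappa_1/2$, so (5) gives $w\le C\rho^2$. □

The last statement makes Price's observation quantitative. Passable cones do not alter the optimality conditions, but they keep the barrier minimizers at least a constant times $\sqrt w$ from the apex. On a regular smooth problem the distance to the solution is $O(w)$.

## 3. Cones with Bounded Overlap.

The *overlap* of the cones is the largest number of the constraints (2) which are violated at any one point. This is the analogue of the ply of a system of balls [11]. The semi-angles may differ in this section, and $q$ is arbitrary.

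If $a$ is uniform on the unit sphere of $\mathbb{R}^m$ with $m\ge3$, then any one coordinate of $a$ has the density

$$D_m(t)=D_m(0)(1-t^2)^{(m-3)/2},\qquad D_m(0)\le\sqrt{m/2\pi}, \tag{6}$$

and $D_m(0)\sim\sqrt{m/2\pi}$ as $m\to\infty$.

**Theorem 3.1.** *Let $p\ge1$ be an integer. If the overlap is at most $p$ and $n>24p$, then the cones are $(n-24p)$-passable.*

*Proof.* Fix $u\in S\cap\Omega$. First we show that, for every $\ell>0$, fewer than $5p$ indices satisfy both

$$\|b_i\|\ge\ell\qquad\text{and}\qquad\gamma_i<\ell^2/(18p). \tag{7}$$

Suppose $5p$ indices do so. Take a $5p$ dimensional subspace of $u^\perp$ containing their vectors $b_i$, and let $y$ be uniform on its unit sphere. By (6), each of these indices satisfies $b_i^Ty\le-\ell/(3\sqrt p)$ with probability at least

$$\frac12-\frac13\sqrt{\frac5{2\pi}}>\frac15 .$$

Hence some $y$ satisfies this inequality for more than $p$ of them. For those indices, (3) with $v=6\sqrt p\,y/\ell$ gives

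$$\frac{s_i(u+v)}{s_i(u)}\le1+b_i^Tv+\tfrac12\gamma_i\|v\|^2<1-2+1=0.$$

This contradicts the bound on the overlap, and establishes the claim.

Now sort the numbers $\|b_i\|$ and $\gamma_i$ separately into decreasing order, and denote the results by $\|b\|_{(j)}$ and $\gamma_{(j)}$. Applying the claim with $\ell=\|b\|_{(j+5p-1)}$ shows that

$$\|b\|^2_{(j+5p-1)}\le18p\,\gamma_{(j)} .$$

Summing over $j$, we see that $M$ is a matrix of rank less than $5p$ plus a positive semidefinite matrix of trace at most $18p\Gamma$. The latter has fewer than $19p$ eigenvalues above $18\Gamma/19$. Therefore $M$ has at most $24p-2$ eigenvalues above $18\Gamma/19$, and the result holds with $\delta=1/19$. □

The linear dependence on $p$ cannot be improved.

**Theorem 3.2.** *If $3\le n\le3p+2$, there are $n$ cones with overlap at most $p$ which have a trap $u$ for the objective $u^Tx$. The cones can all be placed within any given angle of $u$.*

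*Proof.* Reducing $p$ if necessary, assume that $p<d$. Let $v_1,\dots,v_n\in u^\perp$ be unit vectors forming a regular simplex. For a small angle $\alpha$, set

$$a_i=u\cos\alpha+v_i\sin\alpha,\qquad \sin^2\theta=\chi\sin^2\alpha,\qquad \chi=\frac{pn}{(p+1)d}<1,$$

and give every cone the semi-angle $\theta$. The mean of any $p+1$ axes has squared length $1-\chi\sin^2\alpha=\cos^2\theta$. Hence no point violates $p+1$ constraints.

At $u$, every slack equals $s=\cos\theta-\cos\alpha\sim(1-\chi)\alpha^2/2$. Also $\sum_ib_i=0$, $\Gamma=n\cos\theta/s$, and $M$ is $n\sin^2\alpha/(ds^2)$ times the identity. As $\alpha\to0$, the ratio of this eigenvalue to $\Gamma$ tends to

$$\frac2{d(1-\chi)}=\frac{2(p+1)}{d-p}>1.$$

So (4) is positive definite for small $\alpha$. Finally $-u\in\Omega$ and $-\nabla\phi(u)=nu$. □

In this example every descent direction at the apex is feasible, and the excluded solid angle is arbitrarily small. Thus the size of the excluded region does not decide whether a trap exists.

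## 4. Random Cones.

The cones are now oriented at random, as in [13, 14].

**Assumption 2.** All cones have the same semi-angle $\theta\in(0,\pi/2)$, which does not depend on $n$. Their axes are independent and uniform on $S$.

Write

$$\kappa=\cos\theta,\qquad\eta=\sin^{n-2}\theta,\qquad\lambda_n=q\eta/n,$$

so that $q=q^*$ corresponds to $\lambda_n=1/e$. Asymptotic statements refer to $n\to\infty$, and "with high probability" means with probability tending to one. Constants may depend on $\theta$ and on the limits of $\lambda_n$.

Let $\omega(t)$ be the probability that $a_i^Tu\ge t$ for a fixed $u\in S$. For fixed $t\in(0,1)$, (6) gives

$$\omega(t)\sim\frac{(1-t^2)^{(n-1)/2}}{t\sqrt{2\pi n}}. \tag{8}$$

In particular $q\,\omega(\kappa)=O(\sqrt n)$ when $\lambda_n$ is bounded.

### 4.1. Intersections of the Boundaries.

Let $S_i=\{u\in S:a_i^Tu=\kappa\}$. The next result is a case of the Kac-Rice formula [1], and its last statement is Poincaré's formula [8].

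**Lemma 4.1.** *Let $\Sigma\subseteq S$ be a fixed round sphere of dimension $j\ge1$ and radius $R$. For any measurable $F(u,a_1,\dots,a_j)\ge0$,*

$$E\sum_{u\in\Sigma\cap S_1\cap\dots\cap S_j}F=D_n(\kappa)^j\int_\Sigma E\big[F\Delta\ \big|\ a_1^Tu=\dots=a_j^Tu=\kappa\big]\,du. \tag{9}$$

*Here $\Delta$ is the absolute determinant of the projections of $\tau_1,\dots,\tau_j$ onto the tangent space of $\Sigma$ at $u$. When $F=1$, both sides equal $2(R\eta)^j$.*

*Proof.* Equation (9) follows by applying the coarea formula to the two projections of the manifold $\{(u,a_1,\dots,a_j):u\in\Sigma,\ a_i^Tu=\kappa\}$.

Under the conditioning, the $\tau_i$ are independent and uniform on the sphere of radius $\sin\theta$ in $u^\perp$. For $F=1$, the right hand side is therefore $(R\sin^{n-3}\theta\,\sin\theta)^j$ times a constant depending only on $n$ and $j$. When $R=1$ and $\theta=\pi/2$ there are almost surely two intersection points, so that constant is 2. □

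Consider $k$ of the axes, where $1\le k\le d$, and let $h$ be the distance from the origin to their affine hull. If $h>\kappa$, the corresponding sets $S_i$ meet in a sphere of dimension $d-k$ and radius

$$R=\sqrt{1-\kappa^2/h^2}\le\sin\theta.$$

If $h<\kappa$ they do not meet, and we set $R=0$.

By Lemma 4.1, $d$ boundaries have $2\eta^d$ common points on average. Conditioning on the first $k$ of them gives $E[R^{d-k};\,h>\kappa]=\eta^k$. This identity holds for every value of $\kappa$. Markov's inequality then gives, for any $0<\kappa'<t<1$,

$$\Pr(h\ge t)\le\left(1-\frac{\kappa'^2}{t^2}\right)^{-(d-k)/2}(1-\kappa'^2)^{k(n-2)/2}. \tag{10}$$

### 4.2. Counting Vertices.

A *vertex* is a pair $(I,u)$, where $I$ is a set of $d$ indices, $u\in\bigcap_{i\in I}S_i$, and

$$|a_l^Tu|<\kappa\qquad\forall l\notin I. \tag{11}$$

Almost surely each $I$ has at most two vertices, and at each of them the $\tau_i$ with $i\in I$ form a basis of $u^\perp$.

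Fix $g\in S$, and expand

$$g^\perp=g-(g^Tu)u=\sum_{i\in I}\mu_i\tau_i .$$

The vertex is a *$g$-vertex* if $g^Tu>0$ and every $\mu_i>0$.

Changing the sign of one $\tau_i$ preserves both the conditional distribution and the weight $\Delta$ in (9). It changes the sign of $\mu_i$ and of no other coefficient. Hence each random axis in (9) contributes a factor of one half to the count of $g$-vertices. This use of symmetry goes back to Wendel [15].

**Proposition 4.2.** *Let Assumption 2 hold, with $\lambda_n\to\lambda<\infty$. Let $X$ be either the number of vertices, in which case put $\beta=1$, or the number of $g$-vertices, in which case put $\beta=1/2$. If $\Lambda=\beta\lambda>1/e$, then $EX=(e\Lambda)^ne^{o(n)}$ and $X/EX\to1$ in probability.*

*Proof.* Write $X=\sum_IX_I$. Let $Y_I\ge X_I$ be the same count with condition (11) omitted. Then $EY_I$ is $2\eta^d$ in the first case and $2^{-d}\eta^d$ in the second. With $\omega=\omega(\kappa)$,

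$$Y:=\binom qd EY_I=(e\Lambda)^ne^{o(n)},\qquad EX=Y(1-2\omega)^{q-d}=Ye^{-O(\sqrt n)}.$$

By Chebyshev's inequality it suffices to show that $EX^2\le(1+o(1))(EX)^2$. The pairs $I,I'$ in $EX^2$ are split into two groups.

*Disjoint pairs.* Let $Z(u)=\{a\in S:|a^Tu|\ge\kappa\}$, and let $\sigma$ be the uniform probability measure on $S$. By (9), disjoint pairs contribute at most

$$Y^2\,E\big[1-\sigma(Z(u)\cup Z(u'))\big]^{q-2d},$$

where $u$ and $u'$ are independent and uniform on $S$. Restricting them to a hemisphere makes no difference, since $Z(u)=Z(-u)$.

Suppose $|u^Tu'|\le1/2$. Then $\|u\pm u'\|\le\sqrt3$, and each $a\in Z(u)\cap Z(u')$ satisfies $|a^T(u\pm u')|\ge2\kappa$ for one of the signs. Hence

$$\sigma(Z(u)\cap Z(u'))\le4\,\omega(2\kappa/\sqrt3)=o(1/q)$$

by (8). The power in the expectation is then $(1+o(1))(1-2\omega)^{2(q-d)}$.

The event $|u^Tu'|>1/2$ has exponentially small probability, whereas $(1-2\omega)^{2(q-d)}=e^{-O(\sqrt n)}$. Thus disjoint pairs contribute at most $(1+o(1))(EX)^2$.

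*Intersecting pairs.* Let $T_j$ be the contribution of the pairs with $|I'\setminus I|=j$, where $0\le j<d$. Let $R$ be the radius defined by the $k=d-j$ shared axes. Given the axes in $I$, Lemma 4.1 and the sign symmetry bound the expectation of $Y_{I'}$ by $2(\beta R\eta)^j$. For each $I$ there are at most $\binom djq^j/j!$ choices of $I'$. Hence

$$T_j\le e^{nG(j/n)+o(n)}\binom qdE\big[Y_IR^j\big], \tag{12}$$

uniformly in $j$, where

$$G(t)=-t\log t-(1-t)\log(1-t)+t\log(e\Lambda/t).$$

The function $G$ is continuous on $[0,1]$, with $G(0)=0$ and $G(1)=\log(e\Lambda)>0$. Also $Y=e^{nG(1)+o(n)}$.

The function $G(t)+t\log\sin\theta$ is less than $G(1)$ at both $t=0$ and $t=1$. So there are $\epsilon,c>0$ such that it is at most $G(1)-c$ when $t\le\epsilon$ or $t\ge1-\epsilon$. For $j/n$ in these ranges, $R\le\sin\theta$ and (12) give $T_j\le Y^2e^{-cn+o(n)}$.

For the remaining $j$, fix $\delta\in(0,\sin\theta)$ with $\max G+\epsilon\log\delta\le0$. The event $R>\delta$ means that $h>t$, where $t=\kappa/\sqrt{1-\delta^2}$. Apply (10) with a fixed $\kappa'\in(\kappa,t)$. Since $k\ge\epsilon n-1$, this gives $\Pr(R>\delta)\le\eta^ke^{-c'n^2}$ for some $c'>0$ and all large $n$. Therefore

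$$E\big[Y_IR^j\big]\le\delta^jEY_I+2\eta^j\Pr(R>\delta)\le\big(\delta^j+2^ne^{-c'n^2}\big)EY_I,$$

and (12) gives $T_j\le Ye^{o(n)}$.

In every range $T_j/Y^2$ is exponentially small. Hence $\sum_jT_j=o((EX)^2)$. □

### 4.3. The Main Result.

**Theorem 4.3.** *Let Assumption 2 hold.*

*(a) If $\limsup\lambda_n<1/e$, then with high probability the cones are $\lfloor\sqrt n\rfloor$-passable. In particular, $B_{\log}$ has no local minimizer for any linear objective and any $w>0$.*

*(b) If $\lambda_n\to\lambda\in(1/e,\infty)$, then with high probability there is a trap.*

*(c) If $\lambda_n\to\lambda\in(2/e,\infty)$, and $g\in S$ is chosen independently of the axes, then with high probability there are at least $(e\lambda/2-o(1))^n$ traps for $g$.*

*Proof of (a).* First suppose $q<n^7$. By (8), with high probability $a_i^Ta_l\le\kappa^2/2$ for all $i\ne l$. If $m$ constraints are violated at one point, summing their axes gives $m^2\kappa^2<m+m^2\kappa^2/2$. So the overlap is less than $2/\kappa^2$, and Theorem 3.1 applies.

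Now suppose $q\ge n^7$, and put $\epsilon=\kappa^{3/2}/8$. With high probability,

$$\#\{i:|a_i^Ty|\ge\epsilon\}\le q/n^5\qquad\forall y\in S. \tag{13}$$

To see this, take an $\epsilon/2$-net of $S$ with at most $(1+4/\epsilon)^n$ points. At each net point $y'$, the number of axes with $|a_i^Ty'|\ge\epsilon/2$ is binomial. It exceeds $q/n^5$ with probability at most

$$\big(2en^5\omega(\epsilon/2)\big)^{q/n^5}\le2^{-n^2}$$

for large $n$. A union bound gives (13).

Assume (13), and put $N=\lfloor\sqrt n\rfloor$ and $k=n-N$. Suppose the cones are not $N$-passable. Then at some $u\in S\cap\Omega$, at least $k$ eigenvalues of $M$ exceed $\Gamma/2$. Note that $\Gamma\ge\kappa q/2$, because $s_i(u)\le2$.

Let $A=\{i:a_i^Tu\ge\kappa/2\}$. By (13), $|A|\le q/n^5$. Each $i\notin A$ has $s_i(u)\ge\kappa/2$. So for every unit vector $y\in u^\perp$ and large $n$,

$$\sum_{i\notin A}(b_i^Ty)^2\le\frac4{\kappa^2}\sum_i(a_i^Ty)^2\le\frac{4q}{\kappa^2}\big(\epsilon^2+n^{-5}\big)\le\frac{\kappa q}8\le\frac\Gamma4 .$$

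It follows that there is a subspace $V\subseteq u^\perp$ of dimension $k$ on which

$$\sum_{i\in A}(b_i^Tv)^2\ge\frac{\kappa q}8\|v\|^2. \tag{14}$$

Project the vectors $b_i$ with $i\in A$ onto $V$. Choose a set $I\subseteq A$ of $k$ indices whose projections have the largest absolute determinant. By Cramer's rule, each of the projections is a combination of the chosen ones with coefficients in $[-1,1]$.

Let $v\in V$ solve $b_i^Tv=-1$ for all $i\in I$. Then $|b_l^Tv|\le n$ for all $l\in A$, and (14) gives $\|v\|^2\le8/(\kappa n^3)$. For each $i\in I$,

$$a_i^T(u+v)=\kappa-s_i(u)-s_i(u)\,b_i^Tv=\kappa.$$

Hence the affine hull of these $k$ axes is at distance at least $\kappa/\|u+v\|$ from the origin. For large $n$, this distance is at least $t=\kappa(1-n^{-2})$.

It remains to show that such a set $I$ is unlikely to exist. Use (10) with $\kappa'=\kappa(1-2n^{-2})$. Then $1-\kappa'^2/t^2\ge n^{-2}$ and $(1-\kappa'^2)^{k(n-2)/2}=O(\eta^k)$. The probability that some set of $k$ axes has $h\ge t$ is thus at most a constant times

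$$\binom qk n^N\eta^k\le n^N\left(\frac{e\lambda_nn}k\right)^k .$$

This tends to zero, because $\limsup e\lambda_n<1$, $k/n\to1$ and $N\log n=o(n)$.

*Proof of (b).* By Proposition 4.2, with high probability there is a vertex $(I,u)$. Choose $y\in u^\perp$ with $\tau_i^Ty=1$ for all $i\in I$, and let $u_t=(u+ty)/\|u+ty\|$.

By (3), $s_i(u_t)=t+O(t^2)$ for $i\in I$. With (11), this shows that $\pm u_t\in\Omega$ for small $t>0$.

Evaluate the form (4) at $u_t$, with $v$ replaced by $tv$. As $t\downarrow0$ we have $tb_i\to\tau_i$ for $i\in I$, $tb_l\to0$ for $l\notin I$, and $t^2\Gamma\to0$. The form therefore converges to

$$\sum_{i\in I}(\xi+\tau_i^Tv)^2+(q-d)\xi^2,$$

which is positive definite. Hence $u_t$ is a trap for small $t$.

*Proof of (c).* At a $g$-vertex $(I,u)$, let $\nu_i\in u^\perp$ be a unit normal to the vectors $\tau_l$ with $l\in I\setminus\{i\}$. Call the vertex *good* if

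1. $g^Tu\ge1/n$;
2. $|\nu_i^T\tau_i|\ge n^{-2}$ and $|\nu_i^Tg^\perp|\ge n^{-2}$ for all $i\in I$;
3. $|a_l^Tu|\le\kappa-n^{-2}$ for all $l\notin I$; and
4. $\big\|\sum_{l\notin I}b_l\big\|\le q^{3/4}$, where $b_l=\tau_l/s_l(u)$.

First we show that the expected number of $g$-vertices which are not good is $o(EX)$. By (9), their expected proportion is the probability that one of these conditions fails under the following distribution. The point $u$ is uniform on the hemisphere $g^Tu>0$. The $\tau_i$ with $i\in I$ are weighted by $\Delta$ and conditioned on the signs of the $\mu_i$. The other axes are independent, and uniform subject to (11).

Condition 1 holds with high probability by (6), as does $\|g^\perp\|\ge1/2$.

Condition 2 is unaffected by sign changes, so the conditioning on signs can be ignored. Each $\nu_i$ is then uniform up to sign. Given the other vectors, the weight on $\tau_i$ is proportional to $|\nu_i^T\tau_i|$, which can only make small values of this quantity less likely. By (6), each inequality in condition 2 fails with probability $O(n^{-3/2})$.

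Condition 3 fails with probability $O(q\cdot\sqrt n\,\eta\cdot n^{-2})=O(n^{-1/2})$. Given condition 3, the $b_l$ are independent and symmetric, with length at most $n^2$. By Chebyshev's inequality, condition 4 then fails with probability at most $n^4/\sqrt q$.

This proves the claim. Markov's inequality and Proposition 4.2 now give, with high probability, at least $EX/2$ good $g$-vertices.

Next we show that each good vertex yields a trap for $g$. For $x=u+v$ with $v\in u^\perp$, define

$$\psi_0(v)=q\log(g^Tx)-\sum_{l\notin I}\log s_l(x),\qquad\psi(v)=\psi_0(v)-\sum_{i\in I}\log s_i(x).$$

By conditions 1 and 3, the second derivatives of $\psi_0$ are bounded by $qn^{O(1)}$ when $\|v\|\le n^{-3}$. Write

$$\nabla\psi_0(0)=\frac{q\,g^\perp}{g^Tu}-\sum_{l\notin I}b_l=q\sum_{i\in I}\mu_i'\tau_i .$$

The basis dual to the $\tau_i$ consists of the vectors $\nu_i/(\nu_i^T\tau_i)$. Since $q$ is exponentially large, conditions 1, 2 and 4 and the positivity of the $\mu_i$ give $n^{-2}/2\le\mu_i'\le n^{O(1)}$.

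Introduce the linear coordinates $\xi_i=q\mu_i'\tau_i^Tv$. The map $\xi\mapsto v$ has norm at most $n^{O(1)}/q$. By (3) and Taylor's theorem,

$$\psi=\text{constant}+\sum_{i\in I}(\xi_i-\log\xi_i)+O\big(n^{O(1)}/q\big)$$

in the $C^2$ norm on the cube $[1/2,2]^d$. The sum has a strict minimum at $\xi=(1,\dots,1)$, and its Hessian has no eigenvalue below $1/4$ on the cube. So $\psi$ has a nondegenerate local minimizer in the interior of the cube. At the corresponding point $x$, condition 3 ensures that $\pm x\in\Omega$.

For $f(x)=g^Tx$, the function $B_{\log}(\rho x,w)$ has a nondegenerate minimum over $\rho>0$ at $\rho=qw/(g^Tx)$. Its value there is $w\psi(v)$ plus a term independent of $v$. Hence $B_{\log}$ has a nondegenerate local minimizer on the ray through $x$, and $x/\|x\|$ is a trap for $g$.

This trap determines $I$ as the set of constraints with slack below $n^{-3}$. Each trap therefore arises from at most two good vertices, and there are at least $EX/4$ traps. □

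### 4.4. Remarks on the Threshold.

Part (a) is not vacuous. Adding further random cones until $\lambda_n\to1$ and applying part (b) shows that, with high probability, $\Omega$ contains a pair $\pm u$. As $\Omega$ is open, the apex then minimizes no non-zero linear objective.

The region $\Omega$ is nevertheless very small near the threshold. If $\lambda_n\to\lambda>0$, then by (8) the expected proportion of directions which are feasible is

$$\big(1-\omega(\kappa)\big)^q=\exp\left(-\big(\lambda\tan\theta+o(1)\big)\sqrt{n/2\pi}\right).$$

So random cones can exclude nearly every direction without creating a trap. By contrast, the cones in Theorem 3.2 create a trap while excluding almost nothing.

Under the hypothesis of part (a), Theorem 2.3 applies with high probability to every problem satisfying Assumption 1 with $J+L\le\sqrt n$.

The tests in [13] use ten cones with $\theta=\pi/3$ in dimensions 12, 18 and 24. The corresponding values of $q^*$ are about 19, 66 and 209. These figures are only indicative, as Theorem 4.3 is asymptotic. However, $M$ has rank at most ten in those cases, so ten cones of the form (2) are always $(n-11)$-passable.

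All of these results concern local minimizers of the barrier function. A finite frame can also be minimal at a saddle point, and a long Nelder Mead step might leave a trap. No claim is made about the path taken by a particular implementation.

## 5. Conclusion.

Conical constraints can lead the local minimizers of a logarithmic barrier function to a point from which descent is feasible. For random cones of fixed semi-angle $\theta$, this first becomes possible for some linear objective at asymptotically $(n/e)\sin^{2-n}\theta$ cones. For arbitrary cones with overlap at most $p$, the largest dimension in which it is possible lies between $3p+2$ and $24p$.

Two constants remain open. One is the best coefficient of $p$ in the latter bound. The other is the threshold for a prescribed linear objective, which Theorem 4.3 locates only between $q^*$ and $2q^*$.
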